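# The Round Complexity of Locally Differentially Private Nonconvex Online Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much communication local updates can save in locally differentially private (LDP) online federated learning with $L$-smooth nonconvex losses. Suppose a learner can work with $T$ records at a time, the learners' objectives differ from their average by $\zeta$-smooth functions, and the initial gap is $\Delta$. Then reaching gradient norm $\gamma$ takes $\tilde\Theta((\zeta+L/\sqrt T)\Delta/\gamma^2)$ rounds. Under the Polyak–Łojasiewicz (PŁ) condition with constant $\mu$, constant-factor progress takes $\tilde\Theta((\zeta+L/\sqrt T)/\mu)$ rounds. This holds for accuracies between the pooled and the single-learner gradient estimation errors, in every dimension from polylogarithmic to about $\epsilon^2T$. The lower bound allows arbitrary local computation and arbitrary temporal correlation of the noise. The matching algorithm reads each record once and uses correlated noise. Our main tool is a new hard function. It also shows that gradient descent is optimal for finding stationary points already in dimension $O(\log^2(L\Delta/\gamma^2))$, where earlier proofs needed polynomial dimension.

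## I. Introduction

This paper concerns online federated learning (OFL), in which learners receive streams of client records and train a common model through a server. Communication rounds are expensive, so a learner processes many records between two messages. The server is not trusted, so those messages must be locally differentially private.

Zhang, Zhu, Fay and Johansson [1] combine local updates with temporally correlated noise and bound the regret for a class of nonconvex losses. Their experiments need fewer rounds as the number $\tau$ of local updates grows, but the optimization term in their bound does not decrease with $\tau$. This leaves a basic question open. How many rounds can private local updates save on nonconvex problems, if learners may compute anything they like?

Existing lower bounds cannot answer this, for two reasons. First, they restrict algorithms to gradient queries, and often to the coordinates revealed so far. A learner actually holds whole loss functions, and privacy noise touches every coordinate. Second, their dimension grows polynomially with the number of rounds, and privacy noise grows with the dimension. Gao et al. [6] point out similar obstacles for convex losses.

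### A. Contributions

- We prove a round lower bound for every LDP protocol, and for every protocol with messages of bounded length. The term $L/\sqrt T$ is necessary even for IID learners.
- We give a single-pass LDP algorithm that attains this bound up to logarithmic factors.
- We construct a hard smooth function in polylogarithmic dimension. It yields the optimal $\Omega(L\Delta/\gamma^2)$ oracle lower bound, and an $\tilde\Omega(L/\mu)$ bound under the PŁ condition, in exponentially smaller dimension than before.

### B. Related Work

Table I summarizes the closest results.

*1) Local updates:* Without privacy, variance-reduced local methods need about $(\zeta+L/\sqrt\tau)\Delta/\gamma^2$ rounds [2], [3]. The lower bound of Patel et al. [3] covers zero-respecting algorithms and has $L/\tau$ in place of $L/\sqrt\tau$. Tovmasyan et al. [4] give sharp rates for SCAFFOLD. Assumption-free lower bounds for one round of convex optimization appear in [5], [7], and both papers ask about multiple rounds. We know of no published assumption-free round lower bound with the nonconvex rate.

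*2) Dimension in nonconvex lower bounds:* Carmon et al. [8] prove that $R$ steps of gradient descent are optimal among randomized algorithms in dimension $\tilde\Omega(R^2)$. The PŁ lower bound of [9] also needs polynomial dimension. In fixed dimension, gradient descent can be beaten [10], [11]. As far as we know, its optimality in polylogarithmic dimension was open. We borrow the monotone chain and soft projection from [8], and the idea of a hidden path with a return flow from [10]. Reusing memory along a chain is in the spirit of pebbling [12].

*3) Information-limited protocols:* Our argument draws on pointer chasing [13], its use for LDP [14], Shamir's hide-and-seek problem [15], and the random biases of fingerprinting codes [16].

*4) Correlated noise:* Our algorithm combines known ingredients: the local method of [2], [3], normalized recursive gradients [17], and the binary tree mechanism [18]. Tree noise was applied to recursive gradient estimates in [19], [20]. Private federated variance reduction is studied in [21], [22].

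**Table I.** Rounds needed to reach gradient norm $\gamma$, without logarithms or statistical terms.

| Work | Bound | Scope | Dimension |
|---|---|---|---|
| [2], [3] | $\lesssim(\zeta+L/\sqrt\tau)\Delta/\gamma^2$ | not private | any |
| [3] | $\gtrsim(\zeta+L/\tau)\Delta/\gamma^2$ | zero-respecting | polynomial |
| [8] | $\gtrsim L\Delta/\gamma^2$ | oracle algorithms | polynomial |
| Theorem IV.4 | $\lesssim(\zeta+L/\sqrt T)\Delta/\gamma^2$ | LDP | up to $\epsilon^2T$ |
| Theorem IV.7 | $\gtrsim(\zeta+L/\sqrt T)\Delta/\gamma^2$ | all LDP or bit-limited protocols | polylogarithmic |
| Corollary IV.9 | $\gtrsim L\Delta/\gamma^2$ | parallel oracle algorithms | polylogarithmic |

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathrm{TV}$ is total variation, and $\mathsf I$ is mutual information in nats. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, which may change between occurrences. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $F^\star=\inf F$.

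## II. Problem Formulation

**Online federated learning.** There are $n$ learners and $R$ rounds. In each round, learner $i$ receives $\tau$ independent records from an unknown distribution $P_i$. For a known loss $f(x;z)$ with $x\in\mathbb R^d$, let
$$F_i(x)=\mathbb E_{z\sim P_i}f(x;z),\qquad F=\frac1n\sum_{i=1}^nF_i .$$

In round $r$, the server broadcasts a function of the earlier messages and its own coins. Each learner replies with one message, and the server releases a model $x^r$. The initial model $x^0$ does not depend on the data.

Local computation is unrestricted. Each learner has independent private coins, which it may keep across rounds, so its noise can have any temporal correlation. We treat two models.

- **Streaming model, $T:=\tau$.** Records are discarded after their round, as in [1]. A learner's message and the data-dependent state it carries forward together occupy $B$ bits. Without such a limit, it could store encrypted records in its own messages.
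- **Storing model, $T:=R\tau$.** Learners may keep all their records and send messages of any length. Here we set $B:=1+\epsilon$.

Throughout, $\Lambda:=\ln(4ndR\tau B)$.

**Privacy threat model.** An adversary chooses a learner's incoming broadcasts adaptively and sees its messages. It does not see the learner's records or coins.

**Definition II.1.** A protocol is $(\epsilon,\delta)$-LDP if the following holds for every learner and every adversary. For any two streams that differ in one record, the adversary's views $Y,Y'$ satisfy $\Pr[Y\in O]\le e^\epsilon\Pr[Y'\in O]+\delta$ for all events $O$.

As in [1], put $\rho=\big(\sqrt{\epsilon+\ln(1/\delta)}-\sqrt{\ln(1/\delta)}\big)^2$. We use three facts about zero-concentrated differential privacy (zCDP) [23]:

- Adding $\mathcal N(0,V^2I)$ to a quantity of sensitivity $a$ is $a^2/(2V^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
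- $\rho$-zCDP implies $(\epsilon,\delta)$-DP.

## III. Algorithm

### A. Proposed Algorithm

Each epoch has two rounds. All learners first estimate the global gradient. One learner, the *leader*, then takes $N$ local steps and tracks the gradient through gradient differences. With $L,G,\zeta$ as in Section IV-A and a small absolute constant $c_0$, set
$$L_\rho=\zeta+L\sqrt{\frac\Lambda T}+\frac{L\Lambda^{3/2}}{T}\sqrt{\frac d\rho},\qquad \eta=\frac\gamma{4L},\qquad N=\max\Big\{1,\Big\lfloor\frac{c_0L}{L_\rho}\Big\rfloor\Big\},\qquad M=\Big\lfloor\frac T{2N}\Big\rfloor .$$

**Algorithm 1.** Given a starting point $x$ and a target $\gamma$, repeat the following epoch.

1. Each learner averages $\nabla f(x;z)$ over its $\tau$ new records, adds $\mathcal N(0,\frac{G^2}{2\rho\tau^2}I)$, and sends the result, quantized as in Appendix A.
2. The server sends the average $v_0$ to the leader, who sets $x_0=x$.
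3. For $k=0,\dots,N-1$, the leader does the following.
   - If $k\ge1$, it averages $\nabla f(x_k;z)-\nabla f(x_{k-1};z)$ over $M$ unused records to obtain $g_k$. It sets $v_k=v_0+g_1+\dots+g_k+(\mathbf B\boldsymbol\xi)_k$.
   - If $\|v_k\|\le3\gamma/4$, it reports $x_k$ and the algorithm stops.
   - Otherwise it rounds $v_k/\|v_k\|$ toward zero onto the grid $(16\sqrt d)^{-1}\mathbb Z^d$, obtaining $p_k$. It sets $x_{k+1}=x_k-\eta p_k$.
4. The leader reports $x_N$, which becomes the new $x$.

In the streaming model, any learner can lead, using the records that arrive in that round. In the storing model, the first $\lceil R/2\rceil$ rounds only collect records, and every epoch has a new leader.

### B. Adding Correlated Noise via the Binary Tree

The noise $\mathbf B\boldsymbol\xi$ comes from the binary tree factorization of the prefix-sum matrix, Example (i) in [1]. Let $J=1+\lceil\log_2N\rceil$. Each dyadic interval of steps receives independent noise $\mathcal N(0,V^2I)$ with
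$$V^2=\frac{J(2L\eta/M)^2}{2\rho}.$$
Then $(\mathbf B\boldsymbol\xi)_k$ is the sum of the noises of the at most $J$ intervals in the dyadic decomposition of $\{1,\dots,k\}$.

## IV. Analysis

### A. Preliminaries

**Assumption IV.1.** Each $f(\cdot;z)$ is $L$-smooth, and $F(0)-F^\star\le\Delta$.

**Assumption IV.2.** For all $x,z,z'$, we have $\|\nabla f(x;z)-\nabla f(x;z')\|\le G$.

**Assumption IV.3.** Each $F_i-F$ is $\zeta$-smooth, where $0\le\zeta\le2L$.

Assumption IV.2 is the bounded-gradient assumption of [1], except that it also allows a data-independent regularizer. In Assumption IV.3, IID learners have $\zeta=0$, while $\zeta=2L$ is no restriction. We call $F$ *$\mu$-PŁ* if $\|\nabla F\|^2\ge2\mu(F-F^\star)$ everywhere. For a large absolute constant $C_0$, define
$$\bar L=\zeta+\frac L{\sqrt T},\qquad \gamma_{\min}=C_0G\sqrt{\frac{\Lambda}{n\tau}\Big(1+\frac d{\rho\tau}\Big)} .$$

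### B. Privacy-Utility Analysis

**Theorem IV.4.** Let Assumptions IV.1–IV.3 hold, and let $n\ge R$ in the storing model. For $\gamma\ge\gamma_{\min}$, Algorithm 1 is $(\epsilon,\delta)$-LDP and the learners' messages have $O(d\ln(4ndR\tau))$ bits. Starting from $0$, each of the following holds with probability at least $0.9$.

1. If $R\ge C(1+L_\rho\Delta/\gamma^2)$, the algorithm returns $\hat x$ with $\|\nabla F(\hat x)\|\le\gamma$.
2. Suppose $F$ is $\mu$-PŁ and $2\gamma_{\min}^2/\mu\le\alpha\le\Delta/2$. If $R\ge C(1+L_\rho/\mu)\ln(\Delta/\alpha)$, the algorithm with restarts returns $\hat x$ with $F(\hat x)-F^\star\le\alpha$.

*Proof.* See Appendix A.

### C. A Hard Function in Polylogarithmic Dimension

The function hides a sequence of keys, each of which unlocks the next. Standard chains give every key its own direction and keep it forever. We instead place the keys on a binary tree and retire two siblings once their parent is found. The keys retained are those of the nodes that the binary tree mechanism would use for the current prefix, so there are only logarithmically many. The difficulty is to retire keys without creating stationary points.

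**Tree and keys.** Take a complete binary tree of height $H\ge2$. Number its nodes $1,\dots,K=2^{H+1}-1$ in post-order. Node $j$ has height $h(j)$, parent $\mathrm{par}(j)$ and children $\mathrm{ch}(j)$. The left child of the root is $K'=2^H-1$. An internal node $j$ has $j-1$ as a child, and always $h(j+1)\le h(j)+1$.

Let $W\subset\{\pm m^{-1/2}\}^m$ have $\lceil e^{m/32}\rceil$ elements with pairwise inner products at most $1/4$. Greedy selection and Hoeffding's inequality give such a set. Node $j$ has a key $w_j\in W$. The key $w_1$ is fixed, and $\theta=(w_2,\dots,w_K)$ is secret.

**Variables.** A point $x$ consists of a clock $u\in\mathbb R$ and $2H+1$ registers in $\mathbb R^m$. The root has its own register. At every other height, all left children share one register and all right children share another. Write $y(j)$ for the register of node $j$, and set
$$\ell_j=\frac{9\cdot2^{h(j)}}{(h(j)+3)^2},\qquad \sigma_j=\frac{y(j)}{\sqrt{\ell_j^2+\|y(j)\|^2}},\qquad s_j=\langle w_j,\sigma_j\rangle .$$
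Leaves have $\ell_j=1$. Each level up multiplies $\ell_j$ by a factor in $(1,2)$.

Let $S(t)=\sin^2(\pi t/2)$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Put
$$\chi(s)=S(20s-16),\qquad\phi(s)=S(20s-17),\qquad\chi_j=\chi(s_j),\qquad q_j=1-\phi(s_j),$$
and $\chi_0=1$. Thus $q_j$ measures the absence of key $j$, and $\chi_j$ is a gate opened by that key. We have $q_j=0$ when $s_j\ge0.9$, and $\chi_j=1$ whenever $q_j<1$.

**Schedule.** Let $u_0=0$ and $u_j=u_{j-1}+4\ell_j$. We call $[u_{j-1},u_j]$ *slot $j$*. For $k=1,\dots,4$, the ramp $S_{j,k}(u)=S((u-u_{j-1})/\ell_j-k+1)$ rises during the $k$-th quarter of this slot. Let $\psi_j=S_{\mathrm{par}(j),3}$ for $j<K$, and $\psi_K(u)=S((u-u_K-2)/\ell_K)$. Define
$$b_j=\frac{\ell_j}{40}(S_{j,1}-S_{j,4}),\qquad E_j(u)=4\int_{-\infty}^uS_{j,2}(1-\psi_j),\qquad A_j=E_j+S_{j,3}\sum_{i\in\mathrm{ch}(j)}A_i .$$
Set $a_j=(1-\psi_j)A_j$ for $j<K$, and $a_K=A_K$. The penalty $a_j$ for missing key $j$ grows with the clock until it is handed to the parent.

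**The function.** Let $\vartheta$ have minimum $0$ and derivative $\vartheta'(u)=-1+\min\{u,0\}+(u-u_K)_+$. Let $\Gamma$ be the sum over all registers of $\frac12(\|y\|-10\ell)_+^2$, where $\ell$ is the scale of the register. Define
$$\Phi_\theta=\vartheta(u)+\Gamma+\sum_ja_j(u)q_j-\sum_jb_j(u)\Big[\chi_{j-1}(1+s_j)+\chi_j\sum_{i\in\mathrm{ch}(j)}(1+s_i)\Big].\tag{1}$$
Descent moves the clock forward when all current keys are present, and backward otherwise. The last sum pulls a register toward its key, but only through an open gate.

**A linear encoding.** Let $\mathcal N(j)$ consist of the children of $j$ and, if $j<K$, the node $j+1$. An array $z$ has one *block* for each pair $(j,w)$ with $w\in W$. The block holds a scalar $z^0_{j,w}$ and vectors $z^i_{j,w}\in\mathbb R^m$ for $i\in\mathcal N(j)$, so it has at most $4m$ entries. Set
$$U(x;z)=\sum_{j,w}\Big[z^0_{j,w}a_j\phi(\langle w,\sigma_j\rangle)+\chi(\langle w,\sigma_j\rangle)\sum_{i\in\mathcal N(j)}b_{\max\{i,j\}}\Big(z^0_{j,w}+\frac{\langle z^i_{j,w},\sigma_i\rangle}{\sqrt m}\Big)\Big].$$
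Let $z^\theta$ have entries $z^0=1$ and $z^i=\sqrt m\,w_i$ in each block $(j,w_j)$, and zeros elsewhere. Then
$$\Phi_\theta=\Phi_0-U(\cdot;z^\theta),\qquad \Phi_0:=\vartheta+\Gamma+\sum_ja_j-b_1(1+s_1),$$
and $\Phi_0$ does not depend on $\theta$. Distinct $w,w'\in W$ satisfy $\|w+w'\|<1.6$. Hence
$$\text{for each }x\text{ and }j,\text{ at most one }w\in W\text{ has }\langle w,\sigma_j\rangle\ge0.8.\tag{2}$$

**Proposition IV.5.** There are absolute constants $L_0,\gamma_0>0$ and a number $\Delta_H=\Theta(2^H)$ with the following properties.

- **(a)** The function $\Phi_0$ is $L_0$-smooth. If $\|z\|_\infty\le1$, then $U(\cdot;z)$ is $L_0$-smooth and $CH^4$-Lipschitz.
- **(b)** If $\|z-z^\theta\|_\infty\le cH^{-4}$, then $\Phi=\Phi_0-U(\cdot;z)$ satisfies $\Phi(0)-\Phi^\star\le\Delta_H$ and is PŁ with constant $c/(H2^H)$.
- **(c)** For such $z$, every $x$ with $s_{K'},s_K<0.8$ has $\|\nabla\Phi(x)\|\ge\gamma_0$ and $\Phi(x)-\Phi^\star\ge\Delta_H/8$.

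*Proof.* See Appendix B.

### D. Lower Bound for Arbitrary Protocols

Draw $w_2,\dots,w_K$ independently and uniformly from $W$. Let $z^{\theta,k}$ be $z^\theta$ with the blocks of all nodes $j>k$ set to zero. It depends only on $w_1,\dots,w_{k+1}$.

Fix $\nu\in\{0,1\}$ and a number of records $T'$. Put $\beta_0=1/(16\sqrt{T'})$ if $\nu=0$, and $\beta_0=1/32$ if $\nu=1$. Define a law $Q_k$ on datasets in two steps.

1. For every array coordinate $e$, independently draw $\omega_e\sim\mathcal N(\beta_0z^{\theta,k}_e,\nu)$.
2. Draw $T'$ records. Each is an array of independent signs with means $\frac12\sin\omega_e$.

Call a party *$(B',\delta')$-limited* if the following holds against every adversary. With all but one of its records fixed, the channel from that record to the adversary's view is, on every input, within total variation $\delta'$ of a channel of capacity at most $B'$.

**Lemma IV.6.** An $(\epsilon,\delta)$-LDP party is $(1+\epsilon,\delta)$-limited. A party that sends $B'$ bits in total is $(B',0)$-limited.

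Suppose $n'$ parties are $(B',\delta')$-limited, hold datasets drawn from $Q_K$ independently given $\theta$, and communicate for $R\le K$ rounds. Then the joint law of $\theta$ and the transcript is within total variation
$$16\,n'RKT'm\big(\delta'+\sqrt{B'}\,e^{-m/100}\big)$$
of a law under which $w_{R+2},\dots,w_K$ are uniform and independent of the transcript.

*Proof.* See Appendix C.

**Theorem IV.7.** Suppose $d\ge C\Lambda^2$, $n\ge C\Lambda^9$ and $\sqrt{\bar L\Delta/R}\le cG/(\Lambda^4\sqrt T)$. There is a loss $f$ with the following property. Consider any streaming protocol, private or not, or any $(\epsilon,\delta)$-LDP storing protocol with $\delta\le c/(nR^3\tau\Lambda)$. Then there are distributions $P_1,\dots,P_n$ satisfying Assumptions IV.1–IV.3 for which $F$ is PŁ with constant $c\bar L/(R\Lambda)$ and, with probability at least $0.9$,
$$\|\nabla F(x^r)\|^2\ge\frac{c\bar L\Delta}R\quad\text{and}\quad F(x^r)-F^\star\ge\frac\Delta8\qquad\text{for all }r\le R.$$

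*Proof.* See Appendix D.

Let $\gamma_R$ be the smallest gradient norm that LDP protocols can guarantee with probability $0.9$ on every problem satisfying Assumptions IV.1–IV.3.

**Theorem IV.8 (Main theorem).** Let $R\ge C$ and $\delta\le c/(nR^3\tau\Lambda)$. In the streaming model, let $B\ge Cd\ln(4ndR\tau)$. Suppose
$$C\Lambda^2\le d\le\rho T,\qquad \gamma_{\min}\le\sqrt{\frac{\bar L\Delta}R}\le\frac{cG}{\Lambda^4\sqrt T}.\tag{3}$$
Then, in both models,
$$c\Big(\zeta+\frac L{\sqrt T}\Big)\frac\Delta R\ \le\ \gamma_R^2\ \le\ C\Lambda^{3/2}\Big(\zeta+\frac L{\sqrt T}\Big)\frac\Delta R .$$
For $\mu$-PŁ objectives, a gap of $\Delta/10$ can be guaranteed if $\mu R\ge C\Lambda^{3/2}\bar L$. It cannot be guaranteed if $\mu R\le c\bar L/\Lambda$.

*Proof.* The second condition in (3) implies $n\ge C\Lambda^9T/\tau$, which covers the requirements on $n$ in Theorems IV.4 and IV.7. Since $d\le\rho T$, we have $L_\rho\le2\Lambda^{3/2}\bar L$. Theorem IV.4 gives the upper bounds, with $\gamma^2=C\Lambda^{3/2}\bar L\Delta/R$ and with $\alpha=\Delta/10$. Theorem IV.7 gives the lower bounds. ∎

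We note four consequences.

- **The value of local updates.** For IID streaming learners, $\tau$ records per round save a factor $\sqrt\tau$ in rounds, and no more. Storing all records improves the squared gradient norm from $L\Delta/(R\sqrt\tau)$ to $L\Delta/(R^{3/2}\sqrt\tau)$. Neither affects the term $\zeta\Delta/R$.
- **The range of accuracies.** In the streaming model, (3) covers targets between $G/\sqrt{n\tau}$ and $G/\sqrt\tau$, up to logarithms. These are the gradient estimation errors from one round of pooled data and from one learner's data.
- **The role of correlation.** If we add independent noise to each $g_k$, our analysis supports $N\approx\sqrt T$ local steps only for $d\lesssim\rho\sqrt T$. Correlated noise extends this to $d\lesssim\rho T$.
- **Regret.** The expected dynamic regret of [1] is at least $\tau\sum_{r<R}\mathbb E[F(x^r)-F^\star]$. On the PŁ instance of Theorem IV.7, it is therefore at least $R\tau\Delta/10$.

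### E. Consequence for Oracle Complexity

**Corollary IV.9.** Consider a randomized algorithm that makes $Q$ value and gradient queries in $R$ adaptive rounds. If $d\ge C\ln(2R)\ln(2QR)$, there is an $L$-smooth $F$ with $F(0)-F^\star\le\Delta$ that is PŁ with constant $cL/(R\ln(2R))$ and on which, with probability at least $0.9$, the output satisfies
$$\|\nabla F(\hat x)\|^2\ge cL\Delta/R\quad\text{and}\quad F(\hat x)-F^\star\ge\Delta/8.$$

*Proof.* See Appendix E.

Gradient descent achieves $\|\nabla F\|^2\le2L\Delta/R$ with $Q=R$ queries. It is therefore optimal up to a constant in dimension $O(\ln^2R)$.

**Remark IV.10.** The nonconvexity assumption of [1], with a unique minimizer, makes every gradient define a halfspace that contains the minimizer. Cutting-plane methods then apply, and their dependence on $L/\mu$ is logarithmic. Corollary IV.9 rules out any $\mathrm{poly}(d,\ln(L/\mu))$ query bound under the PŁ condition alone. The extra weak-convexity hypothesis that [1] uses to cover PŁ losses thus excludes much harder problems.

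## V. Conclusions

We have characterized the number of rounds needed for private nonconvex OFL in the range (3), up to logarithmic factors and against arbitrary local computation. Three questions remain open:

- whether the privacy term in $L_\rho$ is necessary when $d>\rho T$;
- what the optimal trade-off is below $\gamma_{\min}$;
- whether the factor $\ln(\Delta/\alpha)$ under the PŁ condition is necessary in low dimension.

## Appendix

### A. Proof of Theorem IV.4

**Privacy.** Each record is used in one round only. It therefore suffices to show that this round is $\rho$-zCDP given the history.

Step 1 has sensitivity $G/\tau$, so it is $\rho$-zCDP. In Step 3, imagine releasing each noisy dyadic sum as soon as it is complete. The iterates are functions of earlier releases. Given those releases, one record changes a single $g_k$ by at most $2L\eta/M$. It thus affects at most $J$ releases, each of which is $(\rho/J)$-zCDP.

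**Quantization.** In Step 1, the learner subtracts $\nabla f(x;z^\circ)$ for a fixed public record $z^\circ$, which the server adds back. It clips each coordinate at $G+CG\sqrt{\Lambda/\rho}/\tau$ and rounds it to a multiple of $\gamma/(16\sqrt d)$. With probability at least $0.99$, no coordinate is ever clipped. Since $\gamma\ge\gamma_{\min}$, the clipping level is at most $C\gamma\sqrt{n\tau}$. The leader sends only the grid vector $\sum_kp_k$ and a stopping flag. This gives the stated message length.

**Gradient error.** A Euclidean martingale with $k$ increments of norm at most $a$ exceeds $t$ in norm with probability at most $2\exp(-t^2/(2ka^2))$ [24]. We combine this with Gaussian tail bounds and a union bound over at most $RT$ steps. With probability at least $0.9$, the following estimates hold in every epoch.

First, $\|v_0-\nabla F(x_0)\|\le\gamma/16+C\gamma_{\min}/C_0\le\gamma/8$.

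Next let $1\le k<N$. Then $2\le N\le c_0L/L_\rho\le\sqrt T/2$, so $M\ge T/(4N)$. If learner $i$ leads, the additional error in $v_k$ has three parts:

- a martingale with at most $NM$ increments of norm at most $2L\eta/M$;
- the term $\nabla(F_i-F)(x_k)-\nabla(F_i-F)(x_0)$;
- the tree noise.

Their total norm is at most
$$CL\eta\sqrt{\frac{N\Lambda}M}+\zeta N\eta+\frac{CJL\eta}M\sqrt{\frac{d\Lambda}\rho}\ \le\ CN\eta L_\rho\ \le\ \frac\gamma8,$$
provided $c_0$ is small. Hence $\|v_k-\nabla F(x_k)\|\le\gamma/4$ throughout.

**Progress.** If the algorithm stops, then $\|\nabla F(x_k)\|\le\gamma$. Otherwise $\|p_k\|\le1$ and
$$\langle\nabla F(x_k),p_k\rangle\ge\tfrac{15}{16}\|v_k\|-\gamma/4\ge0.45\gamma.$$
So $F$ decreases by at least $0.45\eta\gamma-L\eta^2/2\ge\gamma^2/(16L)$. There are at most $16L\Delta/\gamma^2$ such steps, and $N\ge c_0L/(2L_\rho)$. This proves part 1.

For part 2, restart with targets $\gamma_j^2=2\mu\Delta4^{-j}$ for $j=1,\dots,\lceil\log_4(\Delta/\alpha)\rceil$. All of them are at least $\mu\alpha/2\ge\gamma_{\min}^2$. By the PŁ condition, the gap after run $j$ is at most $\Delta4^{-j}$. Each run therefore takes $O(1+L_\rho/\mu)$ rounds. The union bound above covers all runs. ∎

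### B. Proof of Proposition IV.5

**Step 1: Bookkeeping and smoothness.** Call node $j$ *live* when $u_{j-1}<u<u_{\mathrm{par}(j)}$, where the upper limit is $\infty$ for the root. Only live nodes contribute to (1) or to its gradient. If $j<j'$ share a register, then $\mathrm{par}(j)<j'$. Hence live nodes use distinct registers.

By induction on the height, $A_j'=E_j'$ from the fourth quarter of slot $j$ onward. From then until the middle of its parent's slot, node $j$ is *settled*, meaning that
$$a_j\ge2\ell_j\quad\text{and}\quad a_j'=4.$$
The root stays settled until $u_K+2$. A leaf is already settled in the third quarter of its own slot.

The slots of a subtree of height $h$ have total length $36\cdot2^h\sum_{k\le h}(k+3)^{-2}\le15\cdot2^h$. Thus $E_j\le120\cdot2^{h(j)}$. Put $D_h=(h+1)2^h$. Summing over descendants and differentiating gives
$$a_j\le CD_{h(j)},\qquad|a_j'|\le CD_{h(j)}/\ell_j,\qquad|a_j''|\le CD_{h(j)}/\ell_j^2\ \text{ a.e.}$$

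For $\|v\|\le1$, the function $\langle v,\sigma_j\rangle$ has gradient norm at most $1/\ell_j$ and Hessian norm at most $C/\ell_j^2$. By (2), each node contributes through at most one $w$ at any point. So the $a_j$-term of $U$ or $\Phi_0$ has size at most $CD_h$, gradient at most $C(h+3)^3$, and smoothness at most $C(h+3)^52^{-h}$, where $h=h(j)$. At most two nodes of each height are live.

Only one $b_j$ is nonzero at a time, and its terms involve registers of scale at least $\ell_j/2$. These terms have size $O(\ell_j)$, gradient $O(1)$ and smoothness $O(1)$. Summing over heights proves (a). It also shows that $|U(\cdot;z)|\le CH2^H\|z\|_\infty$.

**Step 2: A register cannot rest away from its key.** For a live node $j$, let $\kappa_j=-\partial\Phi_\theta/\partial s_j$, treating the $s_i$ in (1) as separate variables. Every contribution to $\kappa_j$ is nonnegative, and
$$a_j\phi'(s_j)+b_j\chi_{j-1}+b_{\mathrm{par}(j)}\chi_{\mathrm{par}(j)}\le\kappa_j\le C\ell_j^2 .$$
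The parent term is absent for the root. Writing $y=y(j)$, we have $\nabla_y\Phi_\theta=\nabla_y\Gamma-\kappa_j\nabla_ys_j$. We claim that
$$\|\nabla_y\Phi_\theta\|\le1\ \text{ and }\ s_j\le0.9\quad\Longrightarrow\quad\kappa_j\le C\ell_j\|\nabla_y\Phi_\theta\|.\tag{4}$$

Indeed, $(\|y\|-10\ell_j)_+\le1+\kappa_j/\ell_j\le C\ell_j$, so $N_y:=\sqrt{1+\|y\|^2/\ell_j^2}\le C$. Take the direction $v=10\ell_jw_j-y$. Convexity of $\Gamma$ gives $\langle\nabla_y\Gamma,v\rangle\le0$. Direct differentiation gives
$$\langle\nabla_ys_j,v\rangle=\frac{10(1-s_j^2)}{N_y}-\frac{s_j}{N_y^2}\ge\frac1{N_y^3}.$$
For $0\le s_j\le0.9$ this uses $10(1-s_j^2)\ge1.9$. For $s_j<0$ it uses $1-s_j^2\ge N_y^{-2}$. Since $\|v\|\le C\ell_j$, claim (4) follows.

Now assume $\|\nabla\Phi_\theta(x)\|\le2\gamma_0$, with $\gamma_0$ a small constant. Since $\phi'(s_j)=20\pi\sqrt{q_j(1-q_j)}$, claim (4) has two consequences.

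- **(F1)** If $\kappa_j\ge\ell_j/40$, then $s_j>0.9$. Hence $q_j=0$ and $\chi_j=1$.
- **(F2)** If $j$ is settled and $q_j\le1/2$, then $q_j\le C\|\nabla_{y(j)}\Phi_\theta\|^2$.

**Step 3: The clock cannot rest.** Keep the assumption $\|\nabla\Phi_\theta(x)\|\le2\gamma_0$, and let $u$ lie in slot $j$. Since $|b_j'|\le\pi/80$ and the bracket in (1) is at most $6$,
$$|\partial_u\Phi_\theta+1-\Sigma|\le\tfrac14,\qquad\Sigma:=\sum_ia_i'q_i.\tag{5}$$

By (F2), any set of settled nodes contributes to $\Sigma$ either at least $2$, or an amount in $[0,C\gamma_0^2]\subset[0,\frac14]$. All live nodes other than $j$ and its children are settled. We show that $\Sigma\in[0,\frac14]\cup[2,\infty)$ in every quarter.

- *First quarter.* Here $a_j=0$ and the children are settled.
- *Second quarter.* Only $j$ may be unsettled, and $a_j'\ge0$. If $j\ge2$ and $q_{j-1}=1$, then $\Sigma\ge4$. Otherwise $\chi_{j-1}=1$, so $\kappa_j\ge b_j=\ell_j/40$. Then (F1) gives $q_j=0$.
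- *Third quarter.* A leaf is settled, so let $j$ be internal. Suppose first that $q_j<1$. Then $\chi_j=1$, and (F1) gives $q_i=0$ and $\chi_i=1$ for both children. One child is $j-1$, so (F1) also gives $q_j=0$. These three nodes then contribute nothing. If instead $q_j=1$, they contribute
$$4+\sum_{i\in\mathrm{ch}(j)}\big[(1-q_i)(S_{j,3}A_i)'+q_iA_i'\big]\ge4 .$$
- *Fourth quarter.* The children have $a_i=0$, and $j$ is settled.

In every case (5) gives $|\partial_u\Phi_\theta|\ge1/2$, a contradiction.

Outside the slots, $|\partial_u\Phi_\theta|\ge1$ if $u<0$, if $u\ge u_K+2$, or if $u_K<u<u_K+2$ and $q_K\ge1/2$. Therefore
$$\|\nabla\Phi_\theta(x)\|\le2\gamma_0\quad\Longrightarrow\quad x\in\Omega:=\{u_K<u<u_K+2,\ q_K<\tfrac12\}.\tag{6}$$

**Step 4: Function values.** The function $\Phi_\theta$ is coercive, so by (6) its minimum is attained in $\Omega$. There it equals $\vartheta+\Gamma+a_Kq_K$, which is nonnegative. It vanishes when $u=u_K+1$, $y(K)=10\ell_Kw_K$ and the other registers are zero. Hence $\Phi_\theta^\star=0$.

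Put $\bar u=u_{K'}=\Theta(2^H)$. Then $u_{K-1}=2\bar u$ and $\ell_K\le\bar u/2$. It follows that $\Phi_\theta(0)=u_K+\frac12\le5\bar u$.

If $q_{K'}=q_K=1$, then $a_{K'}+a_K\ge E_{K'}$ gives
$$\Phi_\theta\ge(2\bar u-u)_++4(\min\{u,2\bar u\}-\bar u)_+-\tfrac6{40}\ell_K\ge0.9\,\bar u .$$

For $z$ as in (b), Step 1 gives $\|\nabla(\Phi-\Phi_\theta)\|\le\gamma_0$ and $|\Phi-\Phi_\theta|\le\bar u/20$. With $\Delta_H=6\bar u$, this proves (c) and the bound on the initial gap. By (6), every point with $\|\nabla\Phi\|\le\gamma_0$ lies in $\Omega$. This includes every minimizer of $\Phi$.

**Step 5: The PŁ condition.** Suppose first that $\|\nabla\Phi\|>\gamma_0$. We have $\vartheta+\Gamma\le u_K+\frac12\|\nabla(\vartheta+\Gamma)\|^2$. The remainder $\Phi-\vartheta-\Gamma$ has size at most $CH2^H$ and gradient at most $CH^4$. Hence
$$\Phi-\Phi^\star\le CH2^H+\|\nabla\Phi\|^2\le CH2^H\|\nabla\Phi\|^2 .$$

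Suppose now that $\|\nabla\Phi\|\le\gamma_0$, so $x\in\Omega$. On $\Omega$, the only entry of $z$ that matters is $z^0_{K,w_K}=1+\epsilon'$, where $|\epsilon'|\le c$. Also $a_K$ is affine there, with slope $4$. So on $\Omega$,
$$\Phi-\Phi^\star=\tfrac12(u-u^*)^2+\Gamma+(1+\epsilon')a_Kq_K,\qquad u^*=u_K+1+4\epsilon'.$$

The proof of (4) applies to this expression. It gives $a_K\phi'(s_K)\le C\ell_K\|\nabla\Phi\|$, which is trivially true also when $s_K>0.9$. Using $a_K\ge2\ell_K$, we obtain in turn
$$\|\nabla\Gamma\|\le C\|\nabla\Phi\|,\qquad a_Kq_K\le C\ell_K\|\nabla\Phi\|^2,\qquad|u-u^*|\le\|\nabla\Phi\|+8q_K\le C\|\nabla\Phi\| .$$
Thus $\Phi-\Phi^\star\le C2^H\|\nabla\Phi\|^2$, which completes (b). ∎

### C. Proof of Lemma IV.6

**Step 1: Limited parties.** If a party sends $B'$ bits, the adversary's view is a function of those bits and of independent coins. The capacity is therefore at most $B'$.

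For an LDP party, let $\pi$ be the law of the view for a reference value of the record. Let $\pi'$ be the law for any other value. The measure $\min\{\pi',\exp(\epsilon)\pi\}$ has mass at least $1-\delta$. Complete it to a probability measure by adding a multiple of $\pi$. The result is within $\delta$ of $\pi'$, and its density with respect to $\pi$ is at most $1+\exp(\epsilon)$. The modified channel thus has capacity at most $1+\epsilon$.

**Step 2: One party.** Fix $r\ge1$ and an adversary that depends on $\theta$ only through $w_1,\dots,w_r$. Let $\mathcal M(Q)$ be the law of its view $Y$ when the party's data have law $Q$. We prove that
$$\mathbb E_\theta\,\mathrm{TV}(\mathcal M(Q_K),\mathcal M(Q_r))\le8KT'm\big(\delta'+\sqrt{B'}\exp(-m/100)\big).\tag{7}$$

We compare $Q_{j-1}$ with $Q_j$ for each $j>r$. Fix $w_1,\dots,w_{j-1}$. This fixes the adversary and the reference law $Q_{j-2}$, while $w_j$ remains uniform. Write $\mathcal B_0$ for block $(j-1,w_{j-1})$ and $\mathcal B_w$ for block $(j,w)$.

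Let $Z_t$ be record $t$ and $Z_{-t}$ the other records. For $e\in\mathcal B_w$, let $X_{t,e}$ consist of $Z_{-t}$ and the entries of $Z_t$ in $(\mathcal B_0\cup\mathcal B_w)\setminus\{e\}$. Let $I_{t,e}$ be the total variation, under $Q_{j-2}$, between the laws of $Y$ given $X_{t,e}$ and given $Z_{t,e}=+1$ or $Z_{t,e}=-1$. It is a function of $X_{t,e}$.

Given $Z_{-t}$, the entries of $Z_t$ are independent, with means in $[-\frac12,\frac12]$. Let $Y'$ be the output of the approximating channel for record $t$. Pinsker's inequality and the chain rule give, under $Q_{j-2}$,
$$\tfrac38\,\mathbb E(I_{t,e}-2\delta')_+^2\le\mathsf I(Z_{t,e};Y'\mid X_{t,e})\le\mathsf I(Z_{t,\mathcal B_w};Y'\mid Z_{-t},Z_{t,\mathcal B_0}).$$
The blocks are conditionally independent, so the right sides sum over $w$ to at most $B'$. For $e$ at any fixed position within $\mathcal B_{w_j}$, we conclude that
$$\mathbb E_{w_j}\mathbb E_{Q_{j-2}}(I_{t,e}-2\delta')_+^2\le3B'/|W|.\tag{8}$$

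Interpolate from $Q_{j-1}$ to $Q_j$ by multiplying the Gaussian means in $\mathcal B_{w_j}$ by $s\in[0,1]$. Call the resulting law $Q^{(s)}$. Given $\omega$, the probability of an event $\{Y\in O\}$ is affine in the mean of each single entry. Each mean in $\mathcal B_{w_j}$ changes at rate at most $1$ in $s$. Coordinates outside $\mathcal B_0\cup\mathcal B_{w_j}$ are independent of those inside and keep their reference law. Differentiating, and averaging over those outside entries of $Z_t$, gives
$$\mathrm{TV}(\mathcal M(Q_{j-1}),\mathcal M(Q_j))\le\int_0^1\sum_{t\le T'}\sum_{e\in\mathcal B_{w_j}}\mathbb E_{Q^{(s)}}I_{t,e}\,ds.\tag{9}$$

The laws $Q^{(s)}$ and $Q_{j-2}$ differ in at most $8m$ coordinates. Each contributes a factor to the second moment of the likelihood ratio. For $\nu=0$ this factor is at most $(1+\beta_0^2/4)^{T'}$. For $\nu=1$ it is at most $\exp(\beta_0^2)$, by data processing. Both are at most $\exp(1/1024)$, so the second moment is at most $\exp(m/128)$.

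By Cauchy–Schwarz and (8), each summand in (9) has expectation over $\theta$ at most
$$2\delta'+\sqrt{3B'\exp(m/128-m/32)}\le2\delta'+2\sqrt{B'}\exp(-m/100).$$
Summing over $t$, $e$ and $j$ proves (7).

**Step 3: Many parties and rounds.** Condition on the server's coins. For party $i$ and a data law $Q$, let $\mathsf K_i^r[Q]$ be the conditional law of its round-$r$ message given the earlier transcript. We use regular conditional laws, with a fixed default on impossible histories. This kernel depends only on $Q$ and the party's strategy.

Given $\theta$, the parties' data and coins are independent. They remain independent given any partial transcript, because its likelihood factors over the parties. The real transcript is therefore generated by the kernels $\mathsf K_i^r[Q_K]$.

Generate an *ideal* transcript with the kernels $\mathsf K_i^r[Q_r]$ instead. Its first $r$ rounds depend only on $w_1,\dots,w_{r+1}$. Couple the two transcripts maximally, one message at a time.

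Consider the sub-probability law of the first $r-1$ rounds on the event that the transcripts still agree. It is the product of the minima of the real and ideal kernels. It is thus dominated by the law $\mathsf P$ in which party $i$ is real and all other parties are ideal. So the first disagreement occurs at message $(r,i)$ with probability at most
$$\mathbb E_{\mathsf P}\,\mathrm{TV}(\mathsf K_i^r[Q_K],\mathsf K_i^r[Q_r]).\tag{10}$$

Under $\mathsf P$, the other parties form an adversary that depends only on $w_1,\dots,w_r$. Let $\mathsf P'$ be the law of the history against this adversary when party $i$ has data from $Q_r$. For any kernels, the triangle inequality gives
$$\mathrm{TV}(\mathsf P\mathsf K,\mathsf P\mathsf K')\le\mathrm{TV}(\mathsf P\mathsf K,\mathsf P'\mathsf K')+\mathrm{TV}(\mathsf P,\mathsf P')\le2\,\mathrm{TV}(\mathsf P\mathsf K,\mathsf P'\mathsf K'),$$
where $\mathsf P\mathsf K$ denotes the joint law of history and message. Hence the expectation of (10) over $\theta$ is at most twice the bound (7). Summing over the $n'R$ messages proves the lemma. ∎

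### D. Proof of Theorem IV.7

Take $H=\lceil\log_2(R+3)\rceil$ and $m=\lceil C\Lambda\rceil$. Then $K'\ge R+2$, $K\le16R$ and $1+(2H+1)m\le d$. The losses ignore any remaining coordinates.

**The instance.** If $L/\sqrt T\ge\zeta$, set $\nu=0$, $L'=L$ and $T'=T$. Otherwise set $\nu=1$, $L'=\zeta/2$ and $T'=R\tau$.

For each learner, independently draw $\omega_{i,e}\sim\mathcal N(\beta_0z^\theta_e,\nu)$. Let $P_i$ be the product law on sign arrays with means $\frac12\sin\omega_{i,e}$. When $\nu=0$, all the $P_i$ coincide. The entries of $z^\theta$ lie in $\{0,\pm1\}$, so these means have expectation $\beta z_e^\theta$, where $\beta=\frac12\exp(-\nu/2)\sin\beta_0$. In both cases,
$$L'\beta=\Theta(\bar L),\qquad\beta\ge c/\sqrt T .$$

Define $\lambda$ by $L'\beta\lambda^2\Delta_H=2L_0\Delta$, and let
$$f(x;z)=\frac{L'\lambda^2}{2L_0}\big[\beta\Phi_0(x/\lambda)-U(x/\lambda;z)\big].$$
By Proposition IV.5(a), this loss is $L$-smooth and Assumption IV.3 holds. The gradients for two records differ by at most
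$$CH^4L'\lambda\le CH^4\beta^{-1}\sqrt{\bar L\Delta/R}\le G,$$
so Assumption IV.2 holds.

Let $\bar z$ be the average of the learners' mean arrays. If $\nu=0$, then $\bar z/\beta=z^\theta$. If $\nu=1$, apply Hoeffding's inequality to each of the $\exp(O(\Lambda))$ coordinates. Since $n\ge C\Lambda^9$, we get $\|\bar z/\beta-z^\theta\|_\infty\le cH^{-4}$ with probability at least $0.99$. On this event,
$$F(x)=\frac\Delta{\Delta_H}\Phi(x/\lambda),$$
with $\Phi$ as in Proposition IV.5(b). Hence $F(0)-F^\star\le\Delta$, and $F$ is PŁ with constant $cL'\beta/(H2^H)\ge c\bar L/(R\Lambda)$.

**The protocol.** We apply Lemma IV.6 in one of three ways.

- In the storing model, the parties are the learners. They are $(1+\epsilon,\delta)$-limited.
- In the streaming model with $\nu=1$, the parties are again the learners. They are $(RB,0)$-limited.
- In the streaming model with $\nu=0$, fix all coins and append each carried state to its message. Each learner–round pair is then a separate party with $\tau$ records, and it is $(B,0)$-limited.

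In every case $n'T'=nR\tau$. By the choice of $m$ and the bound on $\delta$, the error in Lemma IV.6 is at most $0.01$.

Under the approximating law, the released models are independent of $w_{K'}$ and $w_K$. By (2), the probability that some $x^r/\lambda$ has $s_{K'}\ge0.8$ or $s_K\ge0.8$ is at most $2(R+1)/|W|\le0.01$.

With probability at least $0.97$, the instance is therefore admissible and Proposition IV.5(c) applies to every released model. It gives
$$\|\nabla F(x^r)\|^2\ge\Big(\frac{\gamma_0\Delta}{\lambda\Delta_H}\Big)^2\ge\frac{c\bar L\Delta}R,\qquad F(x^r)-F^\star\ge\frac\Delta8 .$$
By averaging, some fixed admissible instance has this property with probability at least $0.9$. ∎

### E. Proof of Corollary IV.9

Take $H=\lceil\log_2(R+3)\rceil$ and $m=\lceil C\ln(2QR)\rceil$. Let $F(x)=(\Delta/\Delta_H)\Phi_\theta(x/\lambda)$ with $\lambda^2=2L_0\Delta/(L\Delta_H)$. We work in the unscaled coordinates.

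Simulate the algorithm by answering the queries of round $r$ with $\Phi_0-U(\cdot;z^{\theta,r})$. The simulated queries of round $r$ then depend only on $w_1,\dots,w_r$ and the algorithm's coins. Their answers are correct unless some query has $s_j\ge0.8$ for some $j>r$.

Count the output as a query in round $R+1$. By (2), the probability of any such event is at most $(Q+1)K/|W|\le0.1$. Otherwise, the simulation equals the real execution and the output has $s_{K'},s_K<0.8$. Proposition IV.5 and averaging over $\theta$ complete the proof. ∎
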